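# A UNIFORM INVERSE-FUNCTION THEOREM FOR SUMS OF SEMIALGEBRAIC FUNCTIONS AND CONVEX SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F(x)=f(x)+K$, where $K\subset\mathbf R^m$ is an arbitrary closed convex set and $f$ has a compact semialgebraic graph lying in a product of Euclidean unit balls. For all $y$ in the unit ball, outside a set of volume at most $c\delta$, the function $F$ is open at rate $\delta$ at every solution of $y\in F(x)$. The constant $c$ depends only on the dimensions and the complexity of $f$, not on its coefficients or on $K$, and the order $\delta$ is best possible. The proof rests on a second theorem: every Lipschitz semialgebraic function on $\mathbf R^d$ is a difference of Lipschitz convex functions. We deduce bounds on the mean size of local Pareto fronts and on the mean number of local minimizers.

**1. Introduction.** Robinson [13] proved that $F(x)=f(x)+K$, with $f$ continuously differentiable and $K$ a closed convex cone, is open wherever the convex process $f'(x)(\cdot)+K$ is onto. The rate of openness is governed by the norm of the inverse process; see also [14]. To use this result on a system $y\in F(x)$, one needs a bound for that norm at solutions which are not known in advance. It is therefore natural to ask for how many $y$ a given bound holds at all solutions at once.

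For $K=\{0\}$ the answer is given by Sard's theorem and its quantitative form, due to Yomdin [17], [18]. Spingarn and Rockafellar [15] proved generic regularity for finitely many smooth inequalities. Ioffe [9] proved a Sard theorem for multivalued functions with definable graph. Drusvyatskiy, Ioffe and Lewis [4] showed that generic semialgebraic programs have boundedly many critical points, and Bolte, Hochart and Pauwels [2] bounded the number of singular diagonal perturbations of a polynomial system. These results use a stratification of $K$, and their bounds depend on its description. A general convex set has no finite description, and the solution sets can be wild. For example, let $T\subset[-1,1]$ be any nonempty compact set, let $f(x)=-(x,x^2)$, and let $K$ be the convex hull of $-f(T)$. Then $F^{-1}(0)=T$.

We show that in finite dimensions, for bounded semialgebraic $f$ on a bounded domain, the structure of $K$ does not matter. The $\delta$-critical values of $F$ in the unit ball of $\mathbf R^m$ can be covered by $c\delta^{1-m}$ balls of radius $\delta$, with one constant $c$ for all closed convex $K$ and all $f$ of given size and complexity. When the graph of $f$ is closed, this gives an inverse-function theorem with a uniform rate and radius (Theorem 2). We do not compute $c$.

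The main step is taken in §2, where we prove that a Lipschitz semialgebraic function is a difference of convex functions, with bounds depending only on its Lipschitz constant and complexity. As far as we know, this is also new. In §§3 and 4 we use it to reduce the problem to one about pairs of convex bodies. In §5 we apply the result to optimization problems with bounded semialgebraic data and an arbitrary convex constraint set.

**2. A theorem on differences of convex functions.** All norms are Euclidean, and $S_d$ is the closed unit ball of $\mathbf R^d$.

DEFINITION. *A semialgebraic set has complexity at most $N$ if it is a Boolean combination of at most $N$ polynomial inequalities, of degree at most $N$, in at most $N$ variables. The coefficients are unrestricted. The complexity of a function is that of its graph.*

Constants implied by $O(\cdot)$ depend only on the complexity of the data and on bounds assumed in the statement being proved. Quantifier elimination, semialgebraic choice, $C^1$ cell decomposition and passage to connected components all produce objects of complexity $O(1)$. Two points of a connected semialgebraic set can be joined in it by a semialgebraic path of complexity $O(1)$. For these facts see [3], [18].

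We also use the following theorem [10]: a semialgebraic set is the union of $O(1)$ *quasiconvex pieces* of complexity $O(1)$, in each of which any two points $p,p'$ are joined by an arc of length $O(|p-p'|)$. It has two standard consequences.

(Q1) A semialgebraic $C^1$ function $g$ with gradient $O(1)$ on an open set is $O(1)$-Lipschitz on each quasiconvex piece of that set. It extends from the piece to an $O(1)$-Lipschitz semialgebraic function on the whole space, by the formula $\inf_{p'}\{g(p')+L|p-p'|\}$.

(Q2) A semialgebraic subset of $\mathbf R^d$ of dimension less than $d$ is contained in $O(1)$ graphs of $O(1)$-Lipschitz semialgebraic functions defined on coordinate hyperplanes. To see this, split the set into graphs of $C^1$ maps with bounded derivative over open subsets of coordinate subspaces, and apply (Q1) to one component of each map.

For a real function $g$ on a set $E\subset\mathbf R^d$, let $[g]_E$ be the infimum of the numbers $M$ such that $g=\varphi-\psi$ on $E$, with $\varphi,\psi$ convex and $M$-Lipschitz on all of $\mathbf R^d$. This is a seminorm, possibly infinite. By the Arzelà–Ascoli theorem, a bound $[g]_E\le M$ is preserved under pointwise limits of functions and under increasing unions of sets.

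Parts (a) and (b) of the first lemma are quantitative forms of Hartman's composition theorem [8] and of the mixing lemma of Veselý and Zajíček [16].

LEMMA 1. (a) *Let $[g_i]_E\le M$ for $i=1,2,3$. If $\Gamma$ is convex and $L$-Lipschitz on a convex set containing the range of $(g_1,g_2,g_3)$, then $[\Gamma(g_1,g_2,g_3)]_E=O(LM)$.*

(b) *Let $g$ be $M$-Lipschitz on $\mathbf R^d$. If $[g]_{E_i}\le M$ for $O(1)$ sets $E_i$ with dense union, then $[g]_{\mathbf R^d}=O(M)$.*

(c) *Let $a,b,z,\sigma$ be functions of seminorm at most $M$ on $E$, with $\sigma>0$. Then*

$$[ab/\sigma]_E=O(M)\quad\text{if } |a|,|b|\le\sigma;\tag{1}$$

$$[z^r\sigma^{1-r}]_E=O(rM)\quad\text{if } r\ge1,\ 0\le z\le\sigma;\tag{2}$$

$$[a(z/\sigma)^r]_E=O\Big(\frac M{1-r}\Big)\quad\text{if } 0<r<1,\ 0<z\le\sigma,\ |a|\le z^{1-r}\sigma^r.\tag{3}$$

PROOF. (a) Extend $\Gamma$ to a convex $L$-Lipschitz function on $\mathbf R^3$, and write $g_i=\varphi_i-\psi_i$. Since $\Gamma$ is a supremum of affine functions whose slopes lie in $[-L,L]^3$, the function $\Gamma(g_1,g_2,g_3)+L\sum(\varphi_i+\psi_i)$ is convex.

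(b) We can write $g=\varphi_i-\psi$ on $E_i$ with a common $\psi$. By continuity, $h=g+\psi$ agrees at each point of $\mathbf R^d$ with some $\varphi_i$. Put $\Psi=\sum_{i,j}\max(\varphi_i,\varphi_j)$.

Given $p$ and $v$, there are indices $i,j$ and a sequence $\varepsilon\downarrow0$ along which $h=\varphi_i$ at $p+\varepsilon v$ and $h=\varphi_j$ at $p-\varepsilon v$. Then $h(p)=\varphi_i(p)=\varphi_j(p)$, so the corresponding second differences of $h$ are at least those of
$$\min(\varphi_i,\varphi_j)=\varphi_i+\varphi_j-\max(\varphi_i,\varphi_j).$$
Thus $h+\Psi$ has a nonnegative upper symmetric second derivative at every point of every line. Being continuous, it is convex, and $g=(h+\Psi)-(\psi+\Psi)$.

(c) The function $z^r\sigma^{1-r}$ is convex and $O(r)$-Lipschitz on $0\le z\le\sigma$, so (a) gives (2). Taking $r=2$ and using $4ab=|a+b|^2-|a-b|^2$ gives (1).

For (3) we treat the positive and negative parts of $a$ separately, and so assume $a\ge0$. Note that $a\le\sigma$. With $z_1=\min(z,a)$ and $z_2=\max(z,a)$ we have
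$$az^r\sigma^{-r}=az_1^r\sigma^{-r}+\frac{a\cdot z_2^{1+r}\sigma^{-r}}{z_2}-a^{1+r}\sigma^{-r}.$$
The last two terms are covered by (1) and (2). For the first, observe that $(z_1,a,\sigma)$ lies in the convex cone $0\le z_1\le a\le z_1^{1-r}\sigma^r$. On this cone the homogeneous function
$$\Gamma=(1-r^2)^{-1}a^{1+r}\sigma^{-r}-az_1^r\sigma^{-r}$$
has gradient $O(1/(1-r))$. At $\sigma=1$ its Hessian in $(z_1,a)$ has positive diagonal entries and determinant $r^2z_1^{r-2}(a^r-z_1^r)\ge0$. Hence $\Gamma$ is convex, and (a) and (2) complete the proof.

LEMMA 2. *There is an absolute constant $\Lambda_0>1$ with the following property. Let $0\le\rho<\sigma\le\infty$, and let $h$ be holomorphic and omit the values $2$ and $3$ on $\rho/\Lambda_0<|\zeta|<\Lambda_0\sigma$. If $|h|\le1$ at one point of $A=\{\zeta\in\mathbf C\setminus\{0\}\mid\rho\le|\zeta|\le\sigma\}$, then $|h|<3/2$ on $A$.*

PROOF. If $\Lambda_0$ is large, every function $k$ holomorphic on $|s|<\log\Lambda_0$ which omits $2$ and $3$ and has $|k(0)|\le3/2$ satisfies $|k(s)-k(0)|\le1/5$ for $|s|\le\pi$. Otherwise the theorems of Montel and Hurwitz would give a nonconstant entire function omitting two values.

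Apply this to $k(s)=h(\zeta e^s)$. At any $\zeta\in A$ with $|h(\zeta)|\le3/2$, the value $h(\zeta)$ is then within $1/5$ of the mean of $h$ over the circle of radius $|\zeta|$. This mean does not depend on the radius, so its modulus is at most $6/5$. Therefore $|h|$ never equals $3/2$ on the connected set $A$, which proves the lemma.

THEOREM 1. *Let $g:\mathbf R^d\to\mathbf R$ be a $1$-Lipschitz semialgebraic function of complexity at most $N$. Then $g=\varphi-\psi$, where $\varphi$ and $\psi$ are convex and $c$-Lipschitz on $\mathbf R^d$, and $c$ depends only on $N$.*

The choice of direction in Step 2 below is a form of Mostowski's regular projection argument [11]. Expansions on annuli are familiar from Parusiński's preparation theorem [12] and from the complex cells of Binyamini and Novikov [1], who also use omitted values in the manner of Lemma 2.

PROOF. We use induction on $d$, the case $d=0$ being trivial. By Lemma 1(b), it suffices to find $O(1)$ sets with dense union on each of which $g$ has seminorm $O(1)$.

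*Step 1. The branches of $g$.* A nonzero polynomial of degree $O(1)$ vanishes on the graph of $g$. Let $P_\nu(p,t)$ be those of its distinct irreducible complex factors which vanish on the graph over some nonempty open set. By continuity, their product $P$ vanishes on the whole graph.

For $j=2,3$, the polynomial $\partial_iP_\nu+j\,\partial_tP_\nu$ is not divisible by $P_\nu$, since otherwise $\partial_ig=j$ on an open set. Its resultant with $P_\nu$ in $t$ is therefore nonzero. Multiply together all these resultants, the discriminant and leading coefficient of $P$ in $t$, and the coordinate $p_1$. Let $\Delta(p)$ be the squarefree part of the product, and let $D\ge1$ be its degree.

Over $\mathbf C^d\setminus\{\Delta=0\}$ the set $\{P=0\}$ is a covering with $O(1)$ sheets. Its local branches are holomorphic, and their first partial derivatives omit $2$ and $3$. Put $q=(\deg_tP)!$ and $\Lambda=\Lambda_0^q$.

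*Step 2. Choice of a direction.* Fix $p\in\mathbf R^d$ with $\Delta(p)\ne0$. The polynomial $\Delta(p+\tau(\eta,1))$ in $(\tau,\eta)\in\mathbf C\times\mathbf C^{d-1}$ is squarefree, because the substitution is invertible for $\tau\neq0$ and $\tau$ is not a factor. Hence it has $D$ simple nonzero roots $\tau_i(\eta)$ whenever $\eta$ is outside the zero set $Z$ of a nonzero polynomial of degree $O(1)$. Call $\eta\in[0,1]^{d-1}$ *bad* if $\eta\in Z$, or if $|\partial\tau_i/\partial\eta_k|\ge L|\tau_i|$ for some $i,k$. Here $L$ is an integer to be chosen.

Let $\eta_k$ vary in $\mathbf C$, with the other coordinates fixed and real. For almost every choice of the latter, only $O(1)$ values of $\eta_k$ give points of $Z$. On a disc of radius $\varepsilon$ avoiding these values, $\tau_i$ is holomorphic, has no zeros, and either is constant or takes each value at most $D$ times. Bloch's theorem, applied to $\log\tau_i$, then gives $|\partial\tau_i/\partial\eta_k|=O(|\tau_i|/\varepsilon)$ at the center. So the bad set has measure $O(1/L)$.

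The bad set is semialgebraic and meets each line in $O(1)$ intervals. Replacing Lebesgue measure by normalized counting measure, one variable at a time, we see that it contains a proportion $O(1/L)$ of the grid of mesh $1/L$. Thus for some $L=O(1)$, independent of $p$, there is a grid point which is not bad.

For each grid point $\eta$, introduce coordinates $(u,s)\in\mathbf R^{d-1}\times\mathbf R$ by $p=(u,0)+s(\eta,1)$. Let $U$ be the open set of those $u$ for which $\Delta(u,\cdot)$ has $D$ simple complex roots $\zeta_i(u)$, all satisfying $|\partial\zeta_i/\partial u_k|<L$. Implicit differentiation gives
$$\partial\zeta_i/\partial u_k=\tau_i^{-1}\,\partial\tau_i/\partial\eta_k .$$
So these $O(1)$ cylinders $U\times\mathbf R$ cover $\mathbf R^d\setminus\{\Delta=0\}$. We work in one of them and discard sets of lower dimension freely. After decomposing $U$ into cells, we may assume that the $\zeta_i$ are single-valued.

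*Step 3. Choice of an annulus.* For almost every $(u,s)$ we choose a real center $\beta$ and radii $0\le\rho<\sigma\le\infty$ such that, with $z=|s-\beta|>0$,

$$2\rho\le z\le\sigma/2,\qquad \Delta(u,\beta+\zeta)\ne0\ \text{ for }\ \rho/\Lambda<|\zeta|<\Lambda\sigma.\tag{4}$$

Let $\alpha$ be the real part of a root nearest to $s$. Put $z_0=|s-\alpha|$, which we may assume positive, and $b_i=|\zeta_i-\alpha|$. Every root is at distance at least $z_0$ from $s$.

Suppose first that no $b_i$ lies in the interval $(z_0/(2\Lambda),\,2\Lambda z_0)$. Take $\beta=\alpha$. Let $\rho/\Lambda$ be the largest $b_i$ below that interval, or $0$ if there is none. Let $\Lambda\sigma$ be the smallest $b_i$ above it, or $\infty$ if there is none. Then (4) holds.

If some $b_i$ does lie in the interval, take $\rho=0$ and $\sigma=b_i/(4\Lambda^2)$. Put $\beta=\alpha+k\sigma/2$, with the integer $k$ chosen so that $0<s-\beta\le\sigma/2$. Then $|k|\le16\Lambda^3+1$, and (4) holds because $\Lambda\sigma+\sigma/2<z_0$.

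In both cases $\beta,\rho,\sigma$ are given by one of $O(1)$ formulas, each of which is $O(1)$-Lipschitz in the roots, apart from the formula $\sigma=\infty$. It therefore suffices to consider an open cell $E$, with base $E'\subset U$, on which the formulas do not change. We may assume that $\beta$, $\rho$ and $\sigma$ (if finite) are $C^1$ functions on $E'$ with gradients $O(1)$, and that $\rho$ is identically zero or everywhere positive. After reflecting $s$ if necessary, $z=s-\beta(u)$ on $E$.

*Step 4. Expansion of $g$.* The set of $(u,t,\phi)$ with $u\in E'$, $\rho/\Lambda<t<\Lambda\sigma$ and $\phi\in\mathbf R$ is simply connected. By (4), we can continue $g$ from $E$ to a function $G(u,t,\phi)$ on this set, given locally by a branch of $P=0$ evaluated at $(u,\beta(u)+te^{i\phi})$. It has period $2\pi q$ in $\phi$, and so has a Laurent expansion
$$G(u,t,\phi)=\sum_{r\in q^{-1}\mathbf Z}e_r(u)\,t^re^{ir\phi}.$$
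Apply Lemma 2, in the variable $t^{1/q}e^{i\phi/q}$, to the continued partial derivatives of $g$ in the original coordinates. These have modulus at most $1$ on $E$. Hence the gradient of the continued branch is $O(1)$ whenever $\rho\le t\le\sigma$ and $t>0$. Cauchy's estimate for its $s$-derivative gives

$$|e_r|\,t^r=O(t)\qquad(r\ne0,\ \rho\le t\le\sigma,\ t>0),\tag{5}$$

uniformly in $r$. If $\rho=0$, it follows that $e_r=0$ for $r<0$.

Let $E''$ be a quasiconvex piece of $E'$, and from now on restrict $E$ to the points over $E''$. If $\sigma=\infty$, replace $\sigma$ by $\rho+R$ and $E$ by its part where $z\le\sigma/2$. The estimates below do not depend on the constant $R$, so we may let $R\to\infty$ afterward.

For each fixed $\phi$, the function $u\mapsto G(u,\sigma(u),\phi)$ has gradient $O(1)$ on $E'$. It has complexity $O(1)$, since its graph is a connected component of
$$\{(u,w)\in E'\times\mathbf C\mid P(u,\beta(u)+\sigma(u)e^{i\phi},w)=0\}.$$
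By (Q1) and the induction hypothesis, its real and imaginary parts have seminorm $O(1)$ on $E''$, uniformly in $\phi$. Taking limits of Riemann sums, we obtain the same bound, uniformly in $r$, for
$$A_r:=\sigma^r\operatorname{Re}e_r=\frac1{2\pi q}\int_0^{2\pi q}\operatorname{Re}\big(e^{-ir\phi}G(u,\sigma(u),\phi)\big)\,d\phi .$$
If $\rho>0$, the same argument applies to $B_r:=\rho^{-r}\operatorname{Re}e_{-r}$. The induction hypothesis also applies to $\beta$, $\rho$ and $\sigma$. Thus $A_r,B_r,\rho,\sigma$ and $z$ all have seminorm $O(1)$ on $E$. On that set,
$$g=A_0+\sum_{0<r<1}A_r(z/\sigma)^r+\sum_{r\ge1}A_r(z/\sigma)^r+\sum_{r>0}B_r(\rho/z)^r,$$
where the last sum is absent if $\rho=0$.

The first sum has $q-1$ terms. Each has seminorm $O(1)$ by (3), because (5) with $t=z$ gives $|A_r|=O(z^{1-r}\sigma^r)$. For the other sums, (5) gives $|A_r|=O(\sigma)$ and $|B_r|=O(\rho)$. Write their terms as
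$$2^{-r}\,\frac{A_r\cdot(2z)^r\sigma^{1-r}}{\sigma}\qquad\text{and}\qquad 2^{-r}\,\frac{B_r\cdot(2\rho)^{1+r}z^{-r}}{2\rho}.$$
By (1), (2) and (4), these have seminorm $O((1+r)2^{-r})$. Summation gives $[g]_E=O(1)$, and the proof is complete.

**3. Two lemmas on approximate supporting hyperplanes.** For a convex function $\varphi$ on $\mathbf R^d$, let $T_\varepsilon\varphi(p)$ be the convex set of affine functions $\ell\le\varphi$ with $\ell(p)\ge\varphi(p)-\varepsilon$. A *jet* is a pair $(p,\ell)$ with $p\in\mathbf R^d$ and $\ell$ affine. Put
$$J_\varepsilon(\varphi,\psi):=\{(p,\ell_1-\ell_2)\mid \ell_1\in T_\varepsilon\varphi(p),\ \ell_2\in T_\varepsilon\psi(p)\}.$$
Fix $\delta>0$. No implied constant will depend on it.

DEFINITION. *A set of jets is representable if it is covered by $O(1)$ sets $J_{O(\delta)}(\varphi,\psi)$, with $\varphi$ and $\psi$ convex and $O(1)$-Lipschitz.*

We need three rules.

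(R1) Representability is preserved by taking sums and differences of jets with the same base point, by adding constants of size $O(\delta)$, and by pulling back along a coordinate projection. This is immediate from the definition.

(R2) If the jets of a representable set satisfy $\ell(p)=O(\delta)$, then their multiples $(p,\mu\ell)$ with $\mu=O(1)$ form a representable set. Indeed, $\varphi(p)-\psi(p)=O(\delta)$ in this case. So $\ell_1$ and $\ell_2$ both belong to $T=T_{O(\delta)}\chi(p)$, where $\chi=\max(\varphi,\psi)$. The set $T-T$ is convex and symmetric, which settles the case $|\mu|\le1$. The general case follows by scaling $\chi$.

(R3) The tangent jets of an $O(1)$-Lipschitz semialgebraic function $g$ on $\mathbf R^d$, at its points of differentiability, form a representable set. Indeed, write $g=\varphi-\psi$ by Theorem 1. If $\ell$ is tangent to $g$ at $p$ and $\ell_2\in T_0\psi(p)$, then convexity gives $\ell+\ell_2\in T_0\varphi(p)$.

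LEMMA 3. *Let $W$ be a semialgebraic set of points $(p,a,t,b)\in\mathbf R^d\times\mathbf R^d\times\mathbf R\times\mathbf R^e$ with $|a|=O(1)$ and $|b|=O(\delta)$. Suppose that every semialgebraic curve in $W$ satisfies*

$$|\dot t-\langle a,\dot p\rangle|\le|\dot b|\tag{6}$$

*at all but finitely many parameter values. Then the jets $(p,\ t+\langle a,\cdot-p\rangle)$ given by the points of $W$ form a representable set.*

PROOF. By cell decomposition, we may suppose that the fibers of $W$ over $p$ are connected. Join two points of a fiber by a path of complexity $O(1)$ in that fiber. Each coordinate of $b$ has $O(1)$ intervals of monotonicity along the path, so (6) shows that $t$ varies by $O(\delta)$ on the fiber. This proves the lemma for $d=0$, and we proceed by induction on $d$.

In each fiber choose, semialgebraically, points whose $a$-coordinates span a simplex of the largest possible dimension and of at least half the supremal volume. Denote their jets by $\ell_0,\dots,\ell_d$, allowing repetitions. By Cramer's rule, each jet of the fiber has the form
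$$\ell_0+\sum_i\mu_i(\ell_i-\ell_0)+\text{a constant of size }O(\delta),\qquad|\mu_i|\le2.$$
Also $(\ell_i-\ell_0)(p)=O(\delta)$. By (R1) and (R2), it is enough to treat the case in which $a,t,b$ are semialgebraic functions of $p$ on some set $X$.

Let $X_0\subset X$ be an open set on which these functions are $C^1$, with $\dim(X\setminus X_0)<d$. Let $X_1$ be the part of $X_0$ where all $|\partial_jb_k|<2$. Applying (6) to lines, we get $|\langle\nabla t-a,h\rangle|\le|b'(p)h|$ for all $h$. Hence
$$a=\nabla t+\sum_k\mu_k\nabla b_k,\qquad|\mu_k|\le1 .$$
In particular $t$ and $b$ have derivatives $O(1)$ on $X_1$. There our jet is the tangent jet of $t$, plus a bounded combination of the tangent jets of the $b_k$, plus a constant of size $O(\delta)$. By (Q1) and (R1)–(R3), the jets over the interiors of the quasiconvex pieces of $X_1$ are representable.

The rest of $X$ lies within $O(\delta)$ of a semialgebraic set of dimension less than $d$. Indeed, the open set $\{p\in X_0\mid|\partial_jb_k|>1\}$ contains no segment parallel to the $j$th axis of length greater than $2\sup|b|$, so it lies within $O(\delta)$ of its boundary. By (Q2), after subdividing and permuting coordinates, we may therefore assume that $p=(u,s)$ and
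$$z:=s-\beta(u)=O(\delta)\quad\text{on }X,$$
where $\beta$ is semialgebraic and $O(1)$-Lipschitz on $\mathbf R^{d-1}$.

Decompose $\mathbf R^{d-1}$ into $C^1$ cells on which $\beta$ is $C^1$, and let $\gamma(u)$ be the gradient of $\beta$ along the cell containing $u$. Then $\gamma=O(1)$, and $\dot\beta=\langle\gamma,\dot u\rangle$ on every semialgebraic curve, with finitely many exceptions. The induction hypothesis applies to the points $(u,\gamma,\beta,0)$. It follows that the jets at $p$ given by
$$\ell_z(u',s'):=s'-\beta(u)-\langle\gamma(u),u'-u\rangle$$
are representable. Since $\ell_z(p)=z=O(\delta)$, so are the jets $a_d\ell_z$, where $a=(\bar a,a_d)$.

Subtracting $a_d\ell_z$ from our jet leaves
$$t-a_dz+\langle\bar a+a_d\gamma,\ u'-u\rangle,$$
which does not involve $s'$. By (6), along semialgebraic curves we have
$$|\dot t-\langle\bar a+a_d\gamma,\dot u\rangle|\le|\dot b|+|a_d||\dot z|.$$
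So for a suitable $C=O(1)$, the induction hypothesis applies to the set of points $(u,\ \bar a+a_d\gamma,\ t,\ C(b,z))$. Curves in this set lift to $W$, because $u$ and $z$ determine $p$. An application of (R1) completes the proof.

For a compact convex set $A\subset\mathbf R^m$ and a unit vector $\lambda$, the *cap* $A(\lambda,\varepsilon)$ is the set of points of $A$ at which $\langle\lambda,\cdot\rangle$ is within $\varepsilon$ of its maximum over $A$. The next lemma uses the cap-covering method of Ewald, Larman and Rogers [5]. A closely related estimate was obtained by Fu, Pokorný and Rataj [7].

LEMMA 4. *Let $A,B\subset\mathbf R^m$ be nonempty compact convex sets of diameter $O(1)$, and let $A$ have interior points. Then for $\varepsilon>0$ the set $\bigcup_\lambda\big(A(\lambda,\varepsilon)-B(\lambda,\varepsilon)\big)$ has volume $O(\varepsilon)$.*

PROOF. Put $C=A+B$ and $C_\lambda=C(\lambda,2\varepsilon)$. Let $M_\lambda$ be obtained by shrinking $C_\lambda$ by the factor $1/2$ about its centroid. Choose a maximal disjoint family of the sets $M_\lambda$, indexed by $\mu\in I$. It is countable. Its members lie in $C$ within $2\varepsilon$ of the boundary, so
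$$\sum_{\mu\in I}\operatorname{vol}C_\mu=O(\varepsilon).$$

Given $\lambda$, choose $\mu\in I$ such that $M_\lambda$ meets $M_\mu$. The affine function $h=\max_C\langle\mu,\cdot\rangle-\langle\mu,\cdot\rangle$ is nonnegative on $C_\lambda$ and is at most $2\varepsilon$ at a point of $M_\lambda$. It is therefore at most $4\varepsilon$ at the centroid of $C_\lambda$. A nonnegative affine function on a convex body is at most $m+1$ times its value at the centroid, so $h\le\varepsilon':=4(m+1)\varepsilon$ on $C_\lambda$. Since $A(\lambda,\varepsilon)+B(\lambda,\varepsilon)\subset C_\lambda$, we obtain
$$A(\lambda,\varepsilon)-B(\lambda,\varepsilon)\subset A(\mu,\varepsilon')-B(\mu,\varepsilon').$$

The right side lies in a translate of $C(\mu,2\varepsilon')-C(\mu,2\varepsilon')$. The cap $C(\mu,2\varepsilon')$ lies in a homothetic copy of $C_\mu$ with ratio $\varepsilon'/\varepsilon$, and passing to the difference body multiplies volume by $O(1)$. The right side therefore has volume $O(\operatorname{vol}C_\mu)$. Summing over $\mu$ proves the lemma.

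**4. The uniform inverse-function theorem.** Let $f$ be a possibly multivalued function from $\mathbf R^n$ into $\mathbf R^m$, with graph $G$. Let $K\subset\mathbf R^m$ be a nonempty closed convex set, with normal cones $N_K(k)$, and put $F(x):=f(x)+K$.

DEFINITION. *A point $y$ is a $\delta$-critical value of $F$ if $y=w+k$, where $(x,w)\in G$, $k\in K$, and some unit vector $\lambda\in N_K(k)$ satisfies*

$$\langle\lambda,w'-w\rangle\le\delta|x'-x|+o(|x'-x|+|w'-w|)\tag{7}$$

*as $(x',w')\to(x,w)$ in $G$. The set of these values is denoted by $V_\delta$.*

If $f$ is single-valued and differentiable on an open set, then (7) means $|f'(x)^*\lambda|\le\delta$. In that case consider the convex process
$$F'(x,y)h:=f'(x)h+T_K(y-f(x)),$$
where $T_K$ denotes the tangent cone. When $K$ is a cone and $y=f(x)$, this is the derivative used in [13]. By separation, $y\notin V_\delta$ exactly when, at every solution $x$ of $y\in F(x)$, this process is onto and $\|F'(x,y)^{-1}\|<1/\delta$.

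THEOREM 2. *For each $N$ there is a constant $c$ with the following property. Let the graph $G$ of $f$ be a semialgebraic subset of $S_n\times RS_m$ of complexity at most $N$. Let $K\subset\mathbf R^m$ be any nonempty closed convex set, and let $0<\delta\le R$.*

(a) *The set $V_\delta\cap RS_m$ can be covered by at most $c(R/\delta)^{m-1}$ balls of radius $\delta$.*

(b) *If $G$ is closed, there is a union $\Sigma_\delta$ of at most $c(R/\delta)^{m-1}$ balls of radius $\delta$ such that*
$$F(x+\alpha S_n)\supset y+\alpha\delta S_m$$
*for every $y\in RS_m\setminus\Sigma_\delta$, every $x\in F^{-1}(y)$ and every $\alpha\in[0,1]$.*

PROOF. (a) By scaling we may take $R=1$. After splitting into $2m$ cases, and permuting and reflecting coordinates, we need only consider normals $\lambda$ which are positive multiples of $(p,1)$, with $p\in[-1,1]^{m-1}$. Identify each $w=(\bar w,w_m)\in\mathbf R^m$ with the affine function $\langle\bar w,\cdot\rangle+w_m$ on $\mathbf R^{m-1}$.

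Let $W$ be the set of points
$$(p,a,t,b)=\big(p,\ \bar w,\ \langle(p,1),w\rangle,\ \sqrt m\,\delta x\big)$$
for which $(x,w)\in G$ and (7) holds with this $\lambda$. The set $W$ has complexity $O(1)$ and does not involve $K$. A semialgebraic curve in $W$ determines one in $G$. Applying (7) in both directions along that curve gives, with finitely many exceptions,
$$|\dot t-\langle a,\dot p\rangle|=|\langle(p,1),\dot w\rangle|\le\sqrt m\,\delta|\dot x|=|\dot b|.$$
By Lemma 3, the jets $(p,w)$ are covered by $O(1)$ sets $J_{O(\delta)}(\varphi,\psi)$.

Fix one of these sets. Subtract the same constant from $\varphi$ and $\psi$ so that $\psi(0)=0$. For each of our jets in the set we have $w=w_1-w_2$, with $w_1\in T_{O(\delta)}\varphi(p)$ and $w_2\in T_{O(\delta)}\psi(p)$. The slope of $w_2$ and its value at $p$ are $O(1)$. Hence $w_1,w_2\in CS_m$ for some $C=O(1)$.

Let $A_0$ and $B$ be the compact convex sets of affine minorants of $\varphi$ and $\psi$, respectively, which lie in $CS_m$. Then $w_1\in A_0(\lambda,O(\delta))$ and $w_2\in B(\lambda,O(\delta))$. Put
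$$A:=A_0+(K\cap2S_m)+\delta S_m .$$
Suppose that $y=w+k\in S_m$ and $\lambda\in N_K(k)$. Then $k$ maximizes $\langle\lambda,\cdot\rangle$ on $K\cap2S_m$, and so
$$y+\delta S_m\subset A(\lambda,O(\delta))-B(\lambda,O(\delta)).$$
Lemma 4 now shows that the $\delta$-neighborhood of $V_\delta\cap S_m$ has volume $O(\delta)$. A maximal $\delta$-separated subset of $V_\delta\cap S_m$ therefore has $O(\delta^{1-m})$ points, which proves (a).

(b) By (a), applied with $3R$ in place of $R$, we can choose $\Sigma_\delta$ to contain all points of $RS_m$ at distance less than $2\delta$ from $V_\delta$. Let $y$, $x$ and $\alpha>0$ be as in the statement, and let $|y'-y|<\alpha\delta$. The function
$$|w+k-y'|+\delta|\xi-x|,\qquad(\xi,w)\in G,\quad k\in K,$$
attains its minimum, which is at most $|y-y'|$. At a minimizer we thus have $|\xi-x|<\alpha$ and $|w+k-y|<2\delta$.

Suppose that $w+k\ne y'$, and let $\lambda$ be the unit vector in the direction of $y'-w-k$. Varying $k$ shows that $\lambda\in N_K(k)$, and varying $(\xi,w)$ gives (7) at $(\xi,w)$. Then $w+k\in V_\delta$, contrary to $y\notin\Sigma_\delta$. Hence $y'\in F(x+\alpha S_n)$. This image is closed, so it contains the closed ball $y+\alpha\delta S_m$, and the proof is complete.

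The order of both bounds is best possible. Take $f(x)=(0,\dots,0,\delta x/2)$ on $[-1,1]$ and $K=\{y\mid y_m\ge0\}$. Then every point of the slab $|y_m|<\delta/2$ is exceptional in both (a) and (b).

Since $c$ does not depend on the coefficients of $f$, Yomdin's method of local polynomial approximation [17] extends the estimate to functions of finite smoothness.

COROLLARY. *Let $k>n\ge1$. Let $f$ be a $C^k$ function from the open unit ball of $\mathbf R^n$ into $\mathbf R^m$, whose derivatives of orders $0,\dots,k$ are bounded by $1$. Then for every nonempty closed convex $K$ and $0<\delta\le1$,*
$$\operatorname{vol}(V_\delta\cap S_m)\le c(n,m,k)\,\delta^{(k-n)/(k-1)}.$$

PROOF. Put $r=\delta^{1/(k-1)}$, and cover the domain by $O(r^{-n})$ open balls of radius $r$ with centers $x_j$ in it. Let $Q_j(\xi)$, for $|\xi|<1$, be the Taylor polynomial of degree $k-1$ of $f(x_j+r\xi)$. At $x=x_j+r\xi$, both $f(x)-Q_j(\xi)$ and $rf'(x)-Q_j'(\xi)$ are $O(r^k)$. Also $r\delta=r^k$. Each $\delta$-critical value of $F$ is therefore within $O(r^k)$ of an $O(r^k)$-critical value of some $Q_j+K$. By Theorem 2(a), each $j$ contributes volume $O(r^k)$. The total is $O(r^{k-n})$, as required.

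**5. An application to Pareto optimization.** Let $P\subset\mathbf R^l$ be a closed convex cone with $P\ne\{0\}$ and $P\cap-P=\{0\}$. As in [13], a feasible point $x$ is a *local Pareto optimizer* of $\theta$ if no nearby feasible $x'$ satisfies $\theta(x)-\theta(x')\in P\setminus\{0\}$.

The example in §1 shows that, for a particular right-hand side, even a linear objective with a quadratic $f$ can have infinitely many locally optimal values. On average, however, the size of the set of such values is bounded independently of $K$ and $P$. Below, $\mathcal H^s$ is Hausdorff measure, so that $\mathcal H^0$ counts points, and integrals are upper integrals.

THEOREM 3. *Let $X\subset S_n$ be compact, and let $\theta:X\to S_l$ and $f:X\to S_m$ be continuous semialgebraic functions of complexity at most $N$. Let $P$ be as above, let $K\subset\mathbf R^m$ be any nonempty closed convex set, and put $X(y):=\{x\in X\mid y\in f(x)+K\}$. There is a constant $c$, depending only on $N$, for which the following hold.*

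(a) *If $\Pi(y)$ is the set of values of $\theta$ at its local Pareto optimizers on $X(y)$, then*
$$\int_{S_m}\mathcal H^{l-1}(\Pi(y))\,dy\le c.$$

(b) *If $l=1$ and $\nu(v,y)$ is the number of local minimizers of $\theta(x)-\langle v,x\rangle$ on $X(y)$, then*
$$\int_{S_m}\int_{S_n}\nu(v,y)\,dv\,dy\le c.$$

PROOF. (a) Following [13, §4], consider
$$\widetilde F(x):=(\theta(x),f(x))+P\times K .$$
Let $x$ be a local Pareto optimizer on $X(y)$. Then $(\theta(x),y)\in\widetilde F(x)$. For $p\in P\setminus\{0\}$ we have $p+P\subset P\setminus\{0\}$, so the image under $\widetilde F$ of a small neighborhood of $x$ contains none of the points $(\theta(x)-p,y)$. By Theorem 2(b) with $R=2$, the point $(\theta(x),y)$ belongs to $\Sigma_\delta$ for every $\delta\in(0,2]$.

Thus the set $\{(t,y)\mid y\in S_m,\ t\in\Pi(y)\}$ can be covered by $O(\delta^{1-l-m})$ balls of radius $\delta$, for every small $\delta$. Its $\mathcal H^{l+m-1}$ measure is therefore $O(1)$. Eilenberg's inequality [6, 2.10.25] bounds the integral over $y$ of the $\mathcal H^{l-1}$ measures of its sections by a dimensional constant times that measure. This proves (a).

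(b) By rescaling, (a) holds for balls of any fixed radii. Apply it with $P=\mathbf R_+$ to the variables $(x,v')\in X\times S_n$, the objective $\theta(x)-\langle v',x\rangle$, and the constraint
$$(y,v)\in(f(x),v')+K\times\{0\}.$$
This bounds the integral of the number of locally minimal values. It remains to show that, for each $y$ and almost every $v$, distinct local minimizers have distinct values.

For each closed ball $B$ with rational center and radius which meets $X(y)$, define the concave Lipschitz function
$$\mu_B(v):=\min\{\theta(x)-\langle v,x\rangle\mid x\in X(y)\cap B\}.$$
For almost every $v$, all these functions are differentiable at $v$, and any two which agree at $v$ have the same gradient there. Fix such a $v$. Every local minimizer $x$ attains the minimum defining some $\mu_B(v)$, and then $x=-\nabla\mu_B(v)$. Two local minimizers with the same value therefore coincide, which completes the proof.
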